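# Necessary and sufficient conditions for non-stagnation of minimal residual methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simoncini and Szyld gave sufficient conditions for the non-stagnation of GMRES(2) and GMRES(4), based on the definiteness of a power of the coefficient matrix. For a real nonsingular matrix $A$ of order $n$ and every $k\ge2$, we give a condition that is necessary and sufficient for GMRES($k$) to make progress from every real initial residual. It asks that finitely many matrices $q(A)-R$ be positive definite, where the corrections $R$ are attached to the edges of a hypergraph that is not 2-colorable. Their rank is at most $k-2$ if $n\ge2k-1$, and at most $k-1$ otherwise. The bound $k-2$ is optimal for $k=3,4,6,10$. The condition yields an estimate of Elman type, and a variant determines the worst-case residual reduction in $k$ steps exactly. Already for $k=3$, it covers matrices for which no polynomial of a prescribed maximal degree, vanishing at zero, is definite.

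## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular, and let $r_k$ be the $k$th residual of a minimal residual method for $Ax=b$, such as GMRES [20]. It can happen that $\|r_k\|=\|r_0\|\neq0$, and then the restarted method GMRES($k$) never leaves its initial guess. We say that GMRES($k$) *does not stagnate* if this happens for no real $r_0$.

Write $\mathcal H(M)=(M+M^T)/2$, $H=\mathcal H(A)$ and $S=A-H$. For positive definite $H$, Elman [7] proved that each step multiplies the residual norm by at most
$$
\left(1-c^2/C^2\right)^{1/2},\qquad c=\lambda_{\min}(H),\quad C=\|A\|. \tag{1.1}
$$
Simoncini and Szyld [22, Theorem 3.2] allowed $H$ to be indefinite. They showed that if
$$
\|SH^{-1}\|<1\qquad\text{or}\qquad \|HS^{-1}\|<1, \tag{1.2}
$$
then $\mathcal H(A^2)$ is definite, so that GMRES(2) does not stagnate. They also gave an analogous result for $A^4$. These conditions, like the later refinement in [21], rest on a theorem of Grcar [13], which requires one polynomial $q$ with $q(0)=0$ and $\mathcal H(q(A))$ definite. That requirement is known not to be necessary [9].

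This leaves open whether some definiteness condition describes *all* matrices for which GMRES($k$) does not stagnate. We give such a condition for every $k\ge2$ (Theorem 3.3). It uses several polynomials, each with a correction of small rank. For example, if $n\ge5$, then GMRES(3) does not stagnate if and only if there are an odd number $N$, vectors $v_1,\dots,v_N,v_{N+1}=v_1$, and polynomials $q_i$ of degree at most three with $q_i(0)=0$, such that
$$
\mathcal H\left(q_i(A)-v_iv_{i+1}^T\right)\ \text{is positive definite for } i=1,\dots,N.
$$
For each $k$, the condition comes with a bound of the form (1.1). The number of vectors needed is bounded in terms of $k$ and a quantity comparable to the best attainable ratio $c/C$, with no further dependence on $n$.

Section 2 reviews earlier work and proves two auxiliary lemmas. Section 3 contains the new conditions. Section 4 examines how far the corrections can be reduced and gives further examples.

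All matrices, vectors and polynomials are real, and norms are Euclidean. A matrix $M$, symmetric or not, is called positive definite if $x^TMx>0$ for all $x\ne0$. The symbol $\succeq$ denotes the semidefinite order on symmetric matrices.

## 2. Preliminary and related results

Let $\mathcal P_k$ and $\mathcal Q_k$ be the sets of polynomials of degree at most $k$ whose value at the origin is $1$ and $0$, respectively. The worst-case and ideal GMRES values are
$$
\psi_k(A)=\max_{\|x\|=1}\min_{p\in\mathcal P_k}\|p(A)x\|\ \le\ \varphi_k(A)=\min_{p\in\mathcal P_k}\|p(A)\|.
$$
The maximum is attained by upper semicontinuity. A residual $x$ is left unchanged by $k$ steps exactly when
$$
x^TA^jx=0,\qquad j=1,\dots,k; \tag{2.1}
$$
see [9], [24]. Thus GMRES($k$) does not stagnate if and only if $\psi_k(A)<1$. Equivalently, the number
$$
\gamma_k=\min_{\|x\|=1}\ \max\{x^Tq(A)x:\ q\in\mathcal Q_k,\ \|q(A)\|\le1\}\in[0,1] \tag{2.2}
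$$
is positive. For $k=1$ and positive definite $H$, this is the ratio $c/C$ in (1.1).

The equality $\psi_1=\varphi_1$ is due to Greenbaum and Gurvits [14] and Joubert [15]. Examples with $\psi_k<\varphi_k$ appear in [9], [10], [23]; those known to us have $k\ge3$. Meurant studied the solvability of (2.1) for $k=n-1$ and $n\le4$ in [17], and characterized stagnating pairs of a matrix and a right-hand side in [18]. Recent bounds for matrices whose field of values contains the origin use a change of inner product [8] or spectral sets [6]. They provide sufficient conditions only.

We also draw on the theory of real quadratic forms. By the theorem of Finsler [11] and Calabi [5], two forms in $n\ge3$ variables with no common nontrivial zero have a definite linear combination. Agrachev [1] and Agrachev and Lerario [2] computed the homology of intersections of quadrics by a spectral sequence. One consequence is that $k$ forms with no common nontrivial zero have a combination with at most $k-1$ nonpositive eigenvalues. For three forms with a smooth determinantal curve, the absence of common zeros is characterized through that curve in [1], [4]. For a fixed number of forms, it can be decided in polynomial time [3]. Our contribution is a finite system of matrix inequalities that is exact for every $k$, needs no genericity assumption, and carries a convergence bound.

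Let $\mathbb S^m$ be the $m$-sphere, $m\ge1$, and let $\mathbb P$ be the projective space of lines $[x]$ in $\mathbb R^n$. Consider symmetric $n\times n$ matrices $M(t)$ with $\|M(t)\|\le1$, depending continuously on $t$ in a compact set $T\subseteq\mathbb S^m$. Given $\eta>0$, define the closed sets
$$
\Omega_i=\{t\in T:\ M(t)\text{ has at most } i \text{ eigenvalues less than }\eta\}.
$$
We call the family *admissible* if $\Omega_m\ne\mathbb S^m$ and there is a continuous map $f:\mathbb P\to T$ such that
$$
x^TM(f([x]))x\ge\eta\qquad\text{whenever }\|x\|=1. \tag{2.3}
$$
In particular, $\eta\le1$. The proof of the first lemma adapts the spectral sequence argument of [1], [2].

**Lemma 2.1.** *For an admissible family, there is no continuous map $s:\Omega_{m-1}\to\mathbb R^n$ with $s(t)^TM(t)s(t)<\eta\|s(t)\|^2$ for all $t\in\Omega_{m-1}$. In particular, $\Omega_{m-1}\neq\emptyset$.*

*Proof.* We use Čech cohomology with coefficients in $\mathbb Z_2$. See [12] for the Leray spectral sequence and [19] for Stiefel–Whitney classes. Consider the compact space
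$$
Y=\{(t,[x])\in T\times\mathbb P:\ x^TM(t)x\ge\eta\|x\|^2\},
$$
its projection $\pi:Y\to T$, and $Y'=\pi^{-1}(\Omega_{m-1})$. Let $w\in\check H^1(Y)$ be the Stiefel–Whitney class of the line bundle with fiber $[x]$. By (2.3), the projection $Y\to\mathbb P$ has a continuous right inverse. Hence $w^{n-1}\ne0$.

We show that $w^{n-1}$ remains nonzero on $Y'$. Suppose that $M(t)$ has exactly $i$ eigenvalues less than $\eta$. Shrinking the corresponding components of $x$ to zero is a deformation retraction of $\pi^{-1}(t)$ onto a projective subspace of dimension $n-1-i$, which is empty if $i=n$. Thus $\check H^j(\pi^{-1}(t))$ is generated by $w^j$, and it is nonzero exactly when $t\in\Omega_{n-1-j}$. Since $\pi$ is proper, these groups are the stalks of $R^j\pi_*\mathbb Z_2$. The global section $w^j$ therefore identifies this sheaf with the constant sheaf on $\Omega_{n-1-j}$, extended by zero.

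It follows that the terms $E_2^{i,n-1-i}$, $0\le i\le n-1$, of the Leray spectral sequences of $Y$ and of $(Y,Y')$ are, respectively,
$$
\check H^i(\Omega_i)\qquad\text{and}\qquad \check H^i(\Omega_i,\ \Omega_i\cap\Omega_{m-1}).
$$
The second group vanishes for $i\le m-1$, so every element of $\check H^{n-1}(Y,Y')$ has filtration at least $m$. The first vanishes for $i\ge m$, because compact subsets of $\mathbb S^m$ have no cohomology above degree $m$, and proper compact subsets have none in degree $m$. So no nonzero element of $\check H^{n-1}(Y)$ has filtration at least $m$. The natural map $\check H^{n-1}(Y,Y')\to\check H^{n-1}(Y)$ preserves filtrations and is therefore zero. By exactness, $\check H^{n-1}(Y)\to\check H^{n-1}(Y')$ is injective, and $w^{n-1}\neq0$ on $Y'$.

Now suppose that $s$ exists. For $(t,[x])\in Y'$, the vector $s(t)$ is not a multiple of $x$. It thus defines a nowhere vanishing section of the bundle over $Y'$ with fiber $\mathbb R^n/[x]$, whose top Stiefel–Whitney class must then vanish. But the total class of this bundle is $(1+w)^{-1}$, so its top class is $w^{n-1}$. This is a contradiction. ◻

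Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$, $d\ge1$, and let $du$ denote the uniform probability measure on it.

**Lemma 2.2.** *There is a constant $a_d\ge1$ with the following property. If a probability measure $\nu\le 2\,du$ on $\mathbb B$ has mean zero, then there are points $u_0,\dots,u_d$ in its support and numbers $0<\alpha_l\le a_d$ such that*
$$
\sum_{l=0}^d\alpha_lu_l=0,\qquad \sum_{l=0}^d\alpha_l^2u_lu_l^T\succeq 2I. \tag{2.4}
$$

*Proof.* Hyperplanes are $\nu$-null and $\nu$ has mean zero, so the origin is interior to the convex hull of the support. It is then interior to the convex hull of finitely many points of the support. Every neighborhood of each of these points has positive measure. We may therefore move them slightly within the support so that any $d$ of them are linearly independent, with the origin still in their convex hull. By Carathéodory's theorem, the origin is a convex combination of $d+1$ of them, and independence forces all weights to be positive. Scaling the weights gives (2.4), with strict inequality.

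Suppose that no uniform bound $a_d$ exists, and take measures $\nu_j$ for which the required bounds tend to infinity. A subsequence converges weakly to a measure $\nu$ satisfying the same hypotheses. Each point $u_l$ constructed for $\nu$ is a limit of points in the supports of the $\nu_j$. With $\alpha_0$ fixed, the solution of $\sum\alpha_lu_l=0$ depends continuously on the points. Hence (2.4) holds along the subsequence with bounded positive weights, a contradiction. ◻

## 3. The new conditions

We first recall the result underlying (1.2).

**Theorem 3.1** (Grcar [13]). *If $q\in\mathcal Q_k$ and $q(A)$ is positive definite, then $\psi_k(A)\le(1-c^2/C^2)^{1/2}$, where $c=\lambda_{\min}(\mathcal H(q(A)))$ and $C=\|q(A)\|$.*

We shall replace the single polynomial by a finite family, organized as follows.

**Definition 3.2.** A *pattern of order $m$* consists of vectors $v_1,\dots,v_N\in\mathbb R^n$ and a collection of nonempty subsets of $\{1,\dots,N\}$, called *edges*, each with at most $m$ elements. We require that, however signs $\pm1$ are assigned to $1,\dots,N$, some edge has all its elements of the same sign. A *correction* on an edge $e$ is a matrix
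$$
R=\sum_{i,j\in e,\ i<j}\mu_{ij}\,v_iv_j^T,\qquad \mu_{ij}\ge0.
$$

The requirement says that the edges form a hypergraph that is not 2-colorable. It involves neither $A$ nor the vectors. A single one-element edge gives a pattern of order one, an odd cycle gives one of order two, and the Fano plane gives one of order three. A correction has rank at most $m-1$, and it is zero if $m=1$.

**Theorem 3.3.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular and $k\ge2$. Put $m=k-1$ if $n\ge2k-1$, and $m=k$ otherwise.*

1. *GMRES($k$) does not stagnate if and only if there is a pattern of order $m$ having, for each edge $e$, a polynomial $q_e\in\mathcal Q_k$ and a correction $R_e$ on $e$ such that*
$$
q_e(A)-R_e\ \text{ is positive definite.} \tag{3.1}
$$
2. *If (3.1) holds for all edges of a pattern, set $c=\min_e\lambda_{\min}(\mathcal H(q_e(A)-R_e))$ and $C=\max_e\|q_e(A)\|$. Then $c/C\le\gamma_k$, and the residuals of both GMRES and GMRES($k$) satisfy*
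$$
\|r_{jk}\|\le\left(1-c^2/C^2\right)^{j/2}\|r_0\|,\qquad j\ge1. \tag{3.2}
$$
3. *If GMRES($k$) does not stagnate, the data in statement 1 can be chosen so that $c/C\ge\gamma_k/8$ and $N\le K_k\gamma_k^{-3k}$, where $K_k$ depends only on $k$.*

Theorem 3.1 corresponds to patterns of order one. The conditions of [22] are the further specializations $q(z)=\pm z^2$ and $q(z)=\pm z^4$.

The main step of the proof is the next lemma, which turns the obstruction of Lemma 2.1 into a finite pattern. The use of topology to exclude colorings goes back to Lovász [16]. For an admissible family, put
$$
g(\lambda)=\min\{1,\max\{0,1-\lambda/\eta\}\},\qquad G(t)=g(M(t)),
$$
$$
Z=\{G(t)x:\ t\in\Omega_{m-1},\ \|x\|\le1\}.
$$

**Lemma 3.4.** *There is a constant $b_m\in(0,1]$, depending only on $m$, with the following property. Let $M$ be an admissible family, and suppose that each point of $Z$ is at distance less than $\delta=b_m\eta$ from one of $v_1,\dots,v_N$. Then these vectors carry a pattern of order $m$ in which each edge $e$ has a point $t_e\in T$ and a correction $R_e$ with*
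$$
M(t_e)-\mathcal H(R_e)\succeq\tfrac{\eta}{4}I. \tag{3.3}
$$

*Proof.* If $m=1$, Lemma 2.1 provides a point of $\Omega_0$, and the single edge $\{1\}$ suffices. Let $d=m-1\ge1$ and $b_m=1/(12m^2a_d^2)$. Take as edges all nonempty sets of at most $m$ indices for which (3.3) can be satisfied. Given signs $\epsilon_1,\dots,\epsilon_N$, we must find an edge on which they agree.

We first interpolate the signs by the continuous function
$$
h(y)=\frac{\sum_i\epsilon_i\phi_i(y)}{\sum_i\phi_i(y)},\qquad \phi_i(y)=\max\{0,\delta-\|y-v_i\|\},\qquad y\in Z.
$$
For $t\in\Omega_d$, the matrix $G(t)$ has rank at most $d$. Hence $G(t)^2=LL^T$ for some $L\in\mathbb R^{n\times d}$, unique up to an orthogonal factor on the right. The set $L\mathbb B$ is the image of the unit ball under $G(t)$, and so lies in $Z$. The vector
$$
s(t)=\int_{\mathbb B}h(Lu)\,Lu\,du
$$
is therefore well defined and independent of the choice of $L$.

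The map $s$ is continuous on $\Omega_d$. Indeed, if $t_j\to t$, every subsequence of the corresponding factors has a further subsequence converging to a factor of $G(t)^2$, and dominated convergence applies. Moreover, $s(t)$ lies in the range of $G(t)$, which is spanned by the eigenvectors of $M(t)$ with eigenvalues less than $\eta$. By Lemma 2.1, $s(t)=0$ for some $t\in\Omega_d$. Fix this $t$ and a factor $L$.

The vector $\bar u=\int h(Lu)\,u\,du$ satisfies $L\bar u=0$. It is also orthogonal to every $y\in\ker L$, because reflecting $u$ in $y^\perp$ preserves $Lu$ and changes the sign of $y^Tu$. Thus $\bar u=0$. Choose $\epsilon=\pm1$ with $\epsilon\int h(Lu)\,du\ge0$. The probability measure $\nu$ with density proportional to $1+\epsilon h(Lu)$ then satisfies $\nu\le2\,du$ and has mean zero.

Take $u_l$ and $\alpha_l$ from Lemma 2.2, and put $y_l=Lu_l$. Wherever the density of $\nu$ is positive, $\phi_i(Lu)>0$ for some $i$ with $\epsilon_i=\epsilon$. Passing to the closure, we obtain indices $i_0,\dots,i_d$, all of sign $\epsilon$, with $\|y_l-v_{i_l}\|\le\delta$. Define
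$$
R_0=2\sum_{l<l'}\alpha_l\alpha_{l'}\,y_ly_{l'}^T,\qquad R=2\sum_{l<l'}\alpha_l\alpha_{l'}\,v_{i_l}v_{i_{l'}}^T.
$$
By (2.4),
$$
-\mathcal H(R_0)=\sum_l\alpha_l^2y_ly_l^T\succeq2G(t)^2.
$$
We have $g=1$ on $[-1,0]$ and $g\ge1/2$ on $[0,\eta/2]$, so $\lambda+2g(\lambda)^2\ge\eta/2$ for all $\lambda\ge-1$. Consequently $M(t)-\mathcal H(R_0)\succeq(\eta/2)I$. Since $\|y_l\|\le1$ and $\delta\le1$,
$$
\|R-R_0\|\le3m^2a_d^2\,\delta=\eta/4,
$$
and hence $M(t)-\mathcal H(R)\succeq(\eta/4)I$.

Terms of $R$ with $i_l=i_{l'}$ are positive semidefinite, so deleting them preserves this inequality. Transposing the terms with $i_l>i_{l'}$ does not change $\mathcal H(R)$. The result is a correction on $\{i_0,\dots,i_d\}$, which is therefore an edge of constant sign. ◻

*Proof of Theorem 3.3.* Consider a pattern and a vector $x$. Give the index $i$ the sign $+1$ if $v_i^Tx\ge0$, and $-1$ otherwise. Some edge $e$ has constant sign, and then
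$$
x^TRx\ge0\quad\text{for every correction $R$ on } e. \tag{3.4}
$$
If (3.1) holds and $\|x\|=1$, it follows that $x^Tq_e(A)x\ge c$. Hence $\gamma_k\ge c/C$, and with $\omega=c/C^2$,
$$
\|(I-\omega q_e(A))x\|^2\le1-2\omega c+\omega^2C^2=1-c^2/C^2.
$$
This proves (3.2) for the restarted method, and the minimal residual property gives it for the full method. Statement 2 and the sufficiency in statement 1 follow.

Now let $\gamma_k>0$. If a nonzero element of $\mathcal Q_k$ annihilates $A$, the minimal polynomial of $A$ has degree at most $k$ and a nonzero constant term. Then $q(A)=I$ for some $q\in\mathcal Q_k$, and a one-element edge gives all the assertions.

Otherwise $q\mapsto\|q(A)\|$ is a norm on $\mathcal Q_k$. Let $T$ be its unit sphere, which is homeomorphic to $\mathbb S^{k-1}$. Set $M(q)=\mathcal H(q(A))$ and $\eta=\gamma_k/2$. By (2.2), near each point of $\mathbb P$ a single $q$ with $\|q(A)\|\le1$ satisfies $x^Tq(A)x>\eta\|x\|^2$. Combining these polynomials by a partition of unity, and normalizing, gives a map $f$ as in (2.3).

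If $m=k$, embed $T$ as the equator of $\mathbb S^m$, so that $\Omega_m\neq\mathbb S^m$. If $m=k-1$, then $M(q)$ and $M(-q)$ together have at least $n\ge2m+1$ eigenvalues less than $\eta$. One of $\pm q$ thus lies outside $\Omega_m$. In both cases the family is admissible, and Lemma 3.4 yields (3.1) with $C=1$ and $c\ge\gamma_k/8$.

It remains to bound $N$. If $m=1$, take $N=1$. Otherwise let $d=m-1$ and $q,q'\in\Omega_d$. Let $(\lambda_i,x_i)$ and $(\lambda_j',x_j')$ be orthonormal eigenpairs of $M(q)$ and $M(q')$. Then
$$
x_i^T(G(q)-G(q'))x_j'=(g(\lambda_i)-g(\lambda_j'))\,x_i^Tx_j',
$$
$$
x_i^T(M(q)-M(q'))x_j'=(\lambda_i-\lambda_j')\,x_i^Tx_j'.
$$
The first array vanishes outside $d$ rows and $d$ columns, and $g$ has Lipschitz constant $1/\eta$. Summing squares over these rows and columns gives
$$
\|G(q)-G(q')\|\le\sqrt{2d}\,\eta^{-1}\|q(A)-q'(A)\|.
$$
For $\varepsilon\le1$, a subset of the unit ball of a $j$-dimensional normed space is covered by at most $(3/\varepsilon)^j$ open $\varepsilon$-balls centered in the subset. Apply this to $\Omega_d$ with $\varepsilon=\delta\eta/(2\sqrt{2d})$. For each center $q$, apply it again with $\varepsilon=\delta/2$ to the ellipsoid $\{G(q)x:\|x\|\le1\}$, which has dimension at most $d$. The resulting vectors satisfy the hypothesis of Lemma 3.4, and
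$$
N\le\left(\frac{6\sqrt{2d}}{\delta\eta}\right)^k\left(\frac6\delta\right)^d\le K_k\gamma_k^{-3k}.\qquad ◻
$$

For two and three steps, the theorem can be written directly in terms of $H$ and $S$.

**Corollary 3.5.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular, and put $D_\sigma=(\sigma^2I-S^2)^{1/2}$.*

1. *For $n\ge3$, GMRES(2) does not stagnate if and only if, for some real $\sigma$, one of the following inequalities holds, the inverse in it being assumed to exist:*
$$
\|D_\sigma(H-\sigma I)^{-1}\|<1,\qquad \|(H-\sigma I)D_\sigma^{-1}\|<1.
$$
2. *For $n\ge5$, GMRES(3) does not stagnate if and only if there are an odd $N$, vectors $v_1,\dots,v_N,v_{N+1}=v_1$, and real $\alpha_i,\beta_i,\tau_i$ such that the $N$ matrices*
$$
\alpha_iH+\beta_i(H^2+S^2)+\tau_i(H^3+HS^2+SHS+S^2H)-v_iv_{i+1}^T
$$
*are positive definite.*

*Proof.* For $k=2$ the pattern has order one, so the condition is that $q(A)$ be definite for some $q\in\mathcal Q_2$. After a small perturbation and a scaling, we may take $q(z)=z^2-2\sigma z$. Statement 1 follows from
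$$
x^Tq(A)x=\|(H-\sigma I)x\|^2-\|D_\sigma x\|^2.
$$

In statement 2, the matrices multiplying $\alpha_i,\beta_i,\tau_i$ are $\mathcal H(A^j)$, $j=1,2,3$. A nonzero solution of (2.1) would make every product $(v_i^Tx)(v_{i+1}^Tx)$ negative, which is impossible for odd $N$. Conversely, a pattern of order two contains a one-element edge or an odd cycle. In the first case take $N=1$ and $v_1=0$. In the second, a small perturbation makes the weights $\mu_i$ along the cycle positive. Since $N$ is odd, the equations $\xi_i\xi_{i+1}=\mu_i$, with $\xi_{N+1}=\xi_1$, have a positive solution. Replace $v_i$ by $\xi_iv_i$. ◻

Statement 1 reduces to (1.2) when $\sigma=0$. It also follows from the Finsler–Calabi theorem, and we include it to show where (1.2) fits. Statement 2 is a finite counterpart of the description of three quadrics in [1], [4].

**Example 3.6.** Let $A$ be the direct sum of
$$
\begin{bmatrix}1&1&0&0\\0&-1&2&0\\0&0&1&1\\0&0&0&-1\end{bmatrix},
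$$
which is a limiting member of Toh's family [23], and any matrix $D$ with $D^2$ positive definite. For $x=(x_1,\dots,x_4,y)$,
$$
x^TA^2x=(x_1+x_3)^2+(x_2+x_4)^2+y^TD^2y.
$$
Thus $\mathcal H(A^2)\succeq0$, and its null space $V$ consists of the vectors $x=(a,b,-a,-b,0)$. On $V$,
$$
x^TAx=2(a^2-b^2),\qquad x^TA^3x=-2ab.
$$
Every $q\in\mathcal Q_3$ gives a traceless form in $(a,b)$, so Theorem 3.1 does not apply with $k=3$. In particular, (1.2) fails. With $e_1,e_2$ the first two coordinate vectors, take
$$
v_1=e_1,\qquad v_2=-e_1+2e_2,\qquad v_3=-e_1-2e_2,
$$
$$
q_1(z)=-\tfrac14z+\beta z^2-z^3,\qquad q_2(z)=z+\beta z^2,\qquad q_3(z)=-\tfrac14z+\beta z^2+z^3.
$$
On $V$, the forms of $q_i(A)-v_iv_{i+1}^T$ equal $(a^2+b^2)/2$, $a^2+2b^2$ and $(a^2+b^2)/2$. They are positive definite on the null space of $\mathcal H(A^2)$, and hence on the whole space when $\beta$ is large. A triangle therefore proves that GMRES(3) does not stagnate.

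Bounds of the form (3.2) need not be tight. With patterns of order $k$, the same construction gives the exact worst-case reduction.

**Theorem 3.7.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular, $k\ge1$ and $\rho>0$. Then $\psi_k(A)<\rho$ if and only if there is a pattern of order $k$ having, for each edge $e$, a polynomial $p_e\in\mathcal P_k$ and a correction $R_e$ on $e$ such that*
$$
\rho^2I-p_e(A)^Tp_e(A)-R_e\ \text{ is positive definite.} \tag{3.5}
$$

*Proof.* By (3.4) and (3.5), every unit vector $x$ satisfies $\|p_e(A)x\|<\rho$ for some edge $e$. This proves sufficiency.

Conversely, let $\psi_k(A)<\rho$. Near each point of $\mathbb P$, a single $p\in\mathcal P_k$ satisfies $\|p(A)x\|<\rho\|x\|$. This inequality is preserved by convex combinations of polynomials. A partition of unity therefore gives a continuous $f:\mathbb P\to\mathcal P_k$ such that $p=f([x])$ satisfies it for every $x\ne0$.

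Regard $\mathcal P_k\cong\mathbb R^k$ as $\mathbb S^k$ with one point removed, and let $T=f(\mathbb P)$. Put $M(p)=\beta(\rho^2I-p(A)^Tp(A))$, with $\beta>0$ so small that $\|M(p)\|\le1$ on $T$. By compactness, (2.3) holds for some $\eta>0$. Since $T\ne\mathbb S^k$, the family is admissible with $m=k$. Lemma 3.4, followed by division by $\beta$, gives (3.5). ◻

Patterns of order one in (3.5) give the ideal bound $\varphi_k(A)$. For $k=1$, we thus recover the equality $\psi_1=\varphi_1$ of [14], [15].

## 4. Discussion and additional examples

We now show that the corrections cannot be dispensed with. Two observations will be used more than once.

First, suppose that $A_0$ is nonsingular and that distinct eigenvalues of $A_0$ have distinct $k$th powers. Then $X\mapsto X^k$ is a local diffeomorphism at $A_0$. Indeed, the eigenvalues of its derivative are the nonzero numbers $\sum_{i=0}^{k-1}\lambda^i\mu^{k-1-i}$, where $\lambda$ and $\mu$ are eigenvalues of $A_0$.

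Second, consider symmetric $2\times2$ matrices $F_1,F_2$ with
$$
\det(aF_1+bF_2)<0\qquad\text{for all }(a,b)\ne(0,0). \tag{4.1}
$$
This holds for linearly independent traceless matrices, and it persists under small perturbations. It excludes a common zero $y\ne0$ of the two forms. Otherwise $F_1y$ and $F_2y$ would both be orthogonal to $y$, hence linearly dependent, and a nontrivial combination of $F_1$ and $F_2$ would be singular.

The next lemma shows that any system of $k-1$ homogeneous quadratic equations occurs as a stagnation problem for $k$ steps.

**Lemma 4.1.** *Let $k\ge2$, and let $F_1,\dots,F_{k-1}$ be symmetric matrices of order $r$. There are a nonsingular $A$ of order $2kr$ and a matrix $W\in\mathbb R^{2kr\times r}$ of rank $r$ such that*
$$
\mathcal H(A^k)\succeq0,\qquad \ker\mathcal H(A^k)=\operatorname{range}W,\qquad W^T\mathcal H(A^j)W=F_j\quad(1\le j<k).
$$
*Moreover, the $k$th power map is a local diffeomorphism at $A$.*

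*Proof.* Let $\theta_l=(2l-1)\pi/(2k)$, $l=1,\dots,k$. For tuples $X=(X_1,\dots,X_{k-1})$ of symmetric matrices in the closed unit ball about $F=(F_1,\dots,F_{k-1})$, set
$$
\Pi_l(X)=\beta I+\frac2k\sum_{j=1}^{k-1}\cos(j\theta_l)X_j.
$$
Fix $\beta$ so large that all these matrices are positive definite. The discrete orthogonality of the cosines gives $\sum_l\cos(j\theta_l)\Pi_l(X)=X_j$ for $1\le j<k$. Let $W(X)$ be the block column with square blocks $\Pi_1(X)^{1/2},0,\dots,\Pi_k(X)^{1/2},0$, and let
$$
A_0=\bigoplus_{l=1}^k\tau_l\begin{bmatrix}\cos\theta_l\,I_r&-\sin\theta_l\,I_r\\ \sin\theta_l\,I_r&\cos\theta_l\,I_r\end{bmatrix},
$$
with distinct $\tau_l>0$. Then $\mathcal H(A_0^k)=0$ and
$$
W(X)^T\mathcal H(A_0^j)W(X)=\sum_l\tau_l^j\cos(j\theta_l)\Pi_l(X).
$$
Fix the $\tau_l$ so close to $1$ that this tuple is within $1/2$ of $X$ throughout the ball.

The $k$th powers of the distinct eigenvalues of $A_0$ are the distinct numbers $\pm i\tau_l^k$. Let $P(X)$ be the orthogonal projector onto $(\operatorname{range}W(X))^\perp$. For small $\varepsilon>0$, the equation
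$$
A(X)^k=A_0^k+\varepsilon P(X)
$$
therefore has a solution $A(X)$ that is continuous in $X$ and uniformly close to $A_0$. If $\varepsilon$ is small enough, the continuous map
$$
\Phi(X)=\big(W(X)^T\mathcal H(A(X)^j)W(X)\big)_{j=1}^{k-1}
$$
satisfies $\|\Phi(X)-X\|\le1$. By Brouwer's theorem, $X\mapsto F+X-\Phi(X)$ has a fixed point in the ball. At that point $\Phi(X)=F$, and $A(X)$ and $W(X)$ have the required properties. ◻

**Proposition 4.2.** *For every $k\ge3$ there is a nonsingular $A$ of order $n\ge2k-1$ such that GMRES($k$) does not stagnate, while every pattern satisfying (3.1) has order at least $\lceil k/2\rceil$. For $k=3,4,6,10$, this lower bound can be replaced by $k-1$.*

*Proof.* We use the classical Hopf construction. Let $(a,b)\mapsto a*b$ be a bilinear map $\mathbb R^s\times\mathbb R^s\to\mathbb R^{k-2}$ that vanishes only if $a=0$ or $b=0$. Polynomial multiplication provides one with $s=\lfloor(k-1)/2\rfloor$. For $k=3,4,6,10$, the real, complex, quaternion and octonion products provide one with $s=k-2$.

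Apply Lemma 4.1 to the form $\|a\|^2-\|b\|^2$ and the $k-2$ components of $a*b$. These forms have no common nontrivial zero, so (2.1) has only the zero solution. For each $q\in\mathcal Q_k$, however, the form of $W^Tq(A)W$ is nonpositive on $\{a=0\}$ or on $\{b=0\}$. If $q(A)-R$ is positive definite, then $\ker R$ must meet the image of that subspace under $W$ trivially. Thus $\operatorname{rank}R\ge s$, and the order is at least $s+1$. ◻

One might hope to avoid corrections by raising the degree in Theorem 3.1. No fixed degree suffices, even for $k=3$.

**Proposition 4.3.** *For every $\ell\ge3$ there is a nonsingular $A$ such that GMRES(3) does not stagnate, while $\mathcal H(q(A))$ is indefinite for every nonzero $q\in\mathcal Q_\ell$.*

*Proof.* Let $A_*$ and $W$ be given by Lemma 4.1 for $k=3$ and the forms $a^2-b^2$ and $ab$. For small $\varepsilon>0$, let $A_\varepsilon$ be the matrix near $A_*$ with $A_\varepsilon^3=A_*^3-\varepsilon I$. The inequality
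$$
|x^TA_\varepsilon x|+|x^TA_\varepsilon^2x|+x^TA_\varepsilon^3x>0\qquad(x\ne0) \tag{4.2}
$$
holds for $A_*$, and hence for small $\varepsilon$.

We claim that, for small $\varepsilon>0$, no nonzero $q\in\mathcal Q_3$ satisfies $\mathcal H(q(A_\varepsilon))\succeq0$. Otherwise such polynomials, normalized to have unit coefficient vectors, converge along a sequence $\varepsilon\to0$ to some $q$ with $\mathcal H(q(A_*))\succeq0$. Restriction to $\operatorname{range}W$ shows that the linear and quadratic coefficients of $q$ vanish. Since $0\ne\mathcal H(A_*^3)\succeq0$, we get $q(z)=z^3$. The cubic coefficients along the sequence are therefore eventually positive. But $W^T\mathcal H(A_\varepsilon^3)W=-\varepsilon W^TW$, so some combination of $W^T\mathcal H(A_\varepsilon)W$ and $W^T\mathcal H(A_\varepsilon^2)W$ is positive definite. This contradicts (4.1). Fix an $\varepsilon$ for which both the claim and (4.2) hold.

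Let $\Gamma=\{\zeta\in\mathbb C:\ |\zeta|\ge10,\ 0\le\arg\zeta\le\pi/7\}$. Since $\cos(3\pi/7)>0.2$,
$$
\operatorname{Re}\zeta^3>|\operatorname{Re}\zeta|+|\operatorname{Re}\zeta^2|\qquad(\zeta\in\Gamma). \tag{4.3}
$$
For $j\ge4$, the function $\cos j\theta$ takes both signs on $[0,\pi/7]$. Every polynomial of degree at least four thus has negative real part somewhere on $\Gamma$. Consequently the closed subsets
$$
\{q:\ \mathcal H(q(A_\varepsilon))\succeq0,\ \operatorname{Re}q(\zeta)\ge0\},\qquad\zeta\in\Gamma,
$$
of the unit sphere of $\mathcal Q_\ell$ have empty intersection. By compactness, so do finitely many of them.

Let $D$ be the direct sum of real normal $2\times2$ blocks with eigenvalues $\zeta,\bar\zeta$, one for each of these finitely many $\zeta$. Put $A=A_\varepsilon\oplus D$. No nonzero $q\in\mathcal Q_\ell$ has $\mathcal H(q(A))\succeq0$, and applying this to $\pm q$ gives indefiniteness.

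Finally, if $(x,y)$ solves (2.1) with $k=3$, then $x^TA_\varepsilon^jx=-y^TD^jy$ for $j=1,2,3$. By (4.3), the left side of (4.2) is then nonpositive, so $x=0$. Hence $y^TD^3y=0$, and $y=0$. ◻

Our last example shows that Theorem 3.7 gives more than any single polynomial can, even for two steps and under the hypothesis (1.2).

**Example 4.4.** We construct $A\in\mathbb R^{4\times4}$ with $H$ indefinite, $\|SH^{-1}\|$ as small as desired, and $\psi_2(A)<\varphi_2(A)=3/5$.

Let $A_0=\operatorname{diag}(-1,-1,1,2)$ and $p(z)=1-2z^2/5$. Take pairwise nonparallel unit vectors $u_1,u_2,u_3\in\mathbb R^2$. The matrices $U_l=u_lu_l^T$ are linearly independent and have trace one. Let $W$ have the rows $u_1^T,\ 0,\ \sqrt3\,u_2^T,\ u_3^T$, and define $F_j(X)=\mathcal H(W^Tp(X)^TX^jW)$. Then
$$
F_1(A_0)=\tfrac35(-U_1+3U_2-2U_3),\qquad F_2(A_0)=\tfrac35(U_1+3U_2-4U_3)
$$
are traceless and linearly independent. So $F_1(X)$ and $F_2(X)$ satisfy (4.1) for all $X$ near $A_0$.

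Since $p'(-1)\ne0$, there is a nonreal $\zeta$ near $-1$ with $p(\zeta)=\frac35e^{i\theta}$ for a small $\theta>0$. Replace the leading $2\times2$ block of $A_0$ by a real normal block with eigenvalues $\zeta,\bar\zeta$, and call the result $A_1$. Then $\frac53p(A_1)$ is orthogonal, and the eigenvalues of $A_1$ have distinct squares. Let $P$ be the orthogonal projector onto $(\operatorname{range}W)^\perp$. For small $\varepsilon>0$, there is thus an $A$ near $A_1$ with
$$
p(A)=p(A_1)(I-\varepsilon P).
$$
We can take $A$ arbitrarily close to $A_0$, which gives the assertions about $H$ and $S$.

For unit $x$ we have $\|p(A)x\|\le3/5$, with equality exactly on $\operatorname{range}W$. By (4.1), each nonzero $q\in\mathcal Q_2$ satisfies $(p(A)x)^Tq(A)x>0$ for some unit $x\in\operatorname{range}W$. Hence $\|(p+q)(A)\|>3/5$, and $\varphi_2(A)=3/5$. Again by (4.1), there is no unit $x\in\operatorname{range}W$ for which $p(A)x$ is orthogonal to both $Ax$ and $A^2x$. For these $x$, the polynomial $p$ is therefore not optimal. Two steps reduce every unit residual to norm less than $3/5$, so $\psi_2(A)<3/5$.

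We close with a remark on verification. For a fixed pattern, (3.1) is one linear matrix inequality per edge in the coefficients of $q_e$ and the weights $\mu_{ij}$. For patterns of order two, the combinatorial requirement is checked by searching for an odd cycle. For higher orders it may require examining all $2^N$ sign assignments, and we make no claim of computational efficiency. By Theorem 3.3, however, matrices with $\gamma_k$ bounded away from zero admit patterns of bounded size, whatever their dimension. For a family of discretizations, a lower bound on $\gamma_k$ is thus equivalent to the existence of patterns for which both $N$ and the rate in (3.2) are bounded independently of the mesh, the rate staying away from one.
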